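\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amssymb,amsmath}
\usepackage{cite}

\def\R{\mathbb{R}}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\vt{\vartheta}

\title{A short proof of the cycle slipping criterion for circuits with periodic nonlinearities and delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A phase-locked loop may lose several full periods of the phase before it locks. Smirnova, Proskurnikov and Utina bound the number of these \emph{slipped cycles} for Volterra equations with an exponentially stable linear part, a delay and a smooth periodic nonlinearity, provided that a frequency-domain inequality and an algebraic condition hold. We give a short self-contained proof of this criterion under its original hypotheses. A single cutoff bounds Popov's functional from above, and the inequality $x^2+y^2\ge2xy$ bounds it from below by a fixed amount per slipped cycle. For symmetric slope bounds and an initial phase at a root of the nonlinearity, we also derive the explicit form of the criterion. It contains a term for the initial history, and an example shows that the published form, which omits this term, can fail. Under the same two restrictions, one integration by parts extends the estimate to small singular perturbations with bounded initial frequency error.
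\end{abstract}

\section{Introduction}

Phase-locked loops (PLL) and related synchronization circuits are commonly modeled by a linear filter closed through a periodic detector characteristic \cite{Gardner,LRS}. The phase error of such a circuit can travel through several periods before it settles, much as a pendulum can turn over several times before it comes to rest. The number of periods passed, a quantity going back to Stoker \cite{Stoker}, is called the number of slipped cycles.

Slips driven by noise are surveyed in \cite{Ascheid}. For slips caused by the initial state, Ershova and Leonov \cite{Ershova} found a criterion made of a frequency-domain inequality and an algebraic condition. Popov's method of a priori integral indices \cite{Rasvan} carried it over to Volterra equations \cite{LRS}, and bounds on the slope of the nonlinearity were brought in by \cite{Perkin12,Perkin14}. Our subject is the resulting criterion as stated by Smirnova, Proskurnikov and Utina \cite[Lemma~1, Theorems~1 and~2]{SPU}. Later developments include \cite{SP19,SPU19,Elsakov}; we do not claim to sharpen their estimates.

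Our point of comparison is the detailed argument in the companion paper \cite{SPUlong}. To bound Popov's functional, it continues the detector output by an exponential with a specially chosen rate and estimates three remainder functionals separately. To count cycles, it builds auxiliary periodic functions from the nonlinearity, the bound just obtained and the number of cycles (a variant of the Bakaev--Guzh procedure), and extracts a positive form in three variables. This gives Theorem~2, while Theorem~1 has a separate proof in \cite{Perkin14}. For a singular perturbation, the kernel, the frequency-domain inequality and the constants are all worked out anew.

The proof below dispenses with these constructions. We keep Popov's use of the Plancherel identity. The linear cutoff that \cite{SPUlong} applies at the initial time is applied at both ends of the time interval, after which one Lipschitz estimate bounds the functional. The cycles are counted by the inequality $x^2+y^2\ge 2xy$, used in the way known in the calculus of variations as the Modica--Mortola trick \cite{MM}. Theorem~2 turns out to be a special case of Theorem~1. Both are obtained at full strength.

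We also treat the two supplements \cite[Theorems~3 and~4]{SPU}, whose basic setting is that of symmetric slope bounds and an initial phase at a root of the nonlinearity. Each needs a correction. The explicit constant in Theorem~3 must account for the initial history, and the range of the small parameter in Theorem~4 must depend on a bound for the initial frequency error. We prove the corrected statements and show that both corrections are necessary.

\section{Problem setup}

The phase error $\sigma$ obeys, for $t\ge0$, the equation
\begin{equation}\label{sys}
\dot\sigma(t)=\alpha(t)+\rho\vp(\sigma(t-h))-\int_0^t\gamma(t-s)\vp(\sigma(s))\,ds .
\end{equation}
Solutions are continuous on $[-h,\infty)$ and equal a given history $\sigma^0$ on $[-h,0]$. Here $h\ge0$, $\rho\in\R$, $\alpha$ is continuous, $\gamma$ is piecewise continuous, and
\begin{equation}\label{decay}
|\alpha(t)|\le Me^{-rt},\quad |\gamma(t)|\le Me^{-rt}\qquad(M,r>0).
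\end{equation}
The function $\vp\in C^1(\R)$ is nonconstant, $\Delta$-periodic and has a root. The further assumptions of \cite{SPU} on the roots and the mean of $\vp$ will not be used. Put
\begin{gather*}
\alpha_1:=\min\vp'<0<\alpha_2:=\max\vp',\\
m:=\max|\vp|,\qquad \ell:=|\rho|+M/r .
\end{gather*}

The linear part of \eqref{sys} and its transfer function are
\begin{align*}
(Lw)(t)&:=\rho w(t-h)-\int_0^\infty\gamma(s)w(t-s)\,ds,\\
K(p)&:=-\rho e^{-hp}+\int_0^\infty\gamma(s)e^{-ps}\,ds .
\end{align*}
The operator $L$ has norm at most $\ell$ on $L^1(\R)$, $L^2(\R)$ and $L^\infty(\R)$. It multiplies Fourier transforms by $-K(i\omega)$.

Given $T\ge 0$, let $u(t):=\vp(\sigma(t))$ on $[0,T]$ and $u(t):=0$ elsewhere. On $[0,T]$ the right-hand side of \eqref{sys} equals
\begin{equation}\label{rhs}
Lu+f,\qquad f:=\alpha+g,
\end{equation}
where $g(t):=\rho\vp(\sigma^0(t-h))$ for $0\le t<h$ and $g(t):=0$ for $t\ge h$. Note that $\|f\|_{L^1}\le M/r+|\rho|mh$.

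For a natural number $k$, we seek conditions under which fewer than $k$ cycles are slipped:
\begin{equation}\label{goal}
|\sigma(t)-\sigma(0)|<k\Delta\qquad\forall t\ge0 .
\end{equation}
By continuity, if \eqref{goal} fails, then for some $T>0$
\begin{equation}\label{hit}
\sigma(T)-\sigma(0)=\pm k\Delta .
\end{equation}

\section{Estimates of the phase error}

Fix positive numbers $\vt,\ve,\delta,\tau$. Popov's functional is
\[
I_T:=\int_0^T F(u,\dot u,\dot\sigma)\,dt,
\]
where $F$ is the quadratic form
\[
F(x,y,z):=\vt xz+\ve z^2+\delta x^2+\tau\Big(\frac{y}{\alpha_1}-z\Big)\Big(\frac{y}{\alpha_2}-z\Big).
\]
The associated frequency-domain inequality is
\begin{multline}\label{fdi}
\Pi(\omega):=\vt\,\mathrm{Re}\,K(i\omega)-\ve|K(i\omega)|^2-\delta\\
-\tau\,\mathrm{Re}\Big\{\Big(K(i\omega)+\frac{i\omega}{\alpha_1}\Big)^{*}\Big(K(i\omega)+\frac{i\omega}{\alpha_2}\Big)\Big\}\ge0
\end{multline}
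for all $\omega\ge0$. Since $\Pi$ is even, it then holds for all real $\omega$.

\smallskip
{\bf Lemma 1.} {\it If \eqref{fdi} holds, there is a constant $Q$ such that every solution of \eqref{sys} satisfies
\begin{equation}\label{Q}
I_T\le Q\qquad\forall T\ge0 .
\end{equation}}

\begin{IEEEproof}
Let $w$ be a Lipschitz function on $\R$ that vanishes outside $[0,T]$. Outside this interval, $F(w,\dot w,Lw)=(\ve+\tau)(Lw)^2\ge0$. Hence, by the Plancherel identity,
\begin{multline}\label{popov}
\int_0^T F(w,\dot w,Lw)\,dt\le\int_\R F(w,\dot w,Lw)\,dt\\
=-\frac1{2\pi}\int_\R\Pi(\omega)|\hat w(\omega)|^2d\omega\le0 .
\end{multline}
Take $w(t):=u(t)\min\{1,t,T-t\}$ and compare the vectors
\[
X:=(u,\dot u,\dot\sigma),\qquad Z:=(w,\dot w,Lw)
\]
on $(0,T)$. All bounds below are independent of $T$ and of the solution. Both vectors are bounded, since $|u|\le m$, $|\dot\sigma|\le M+m\ell$ and $\dot u=\vp'(\sigma)\dot\sigma$. The first two components of $X-Z$ vanish outside a set of measure at most $2$, and the third is $L(u-w)+f$. So $X-Z$ is bounded in $L^1(0,T)$. As $F$ is Lipschitz on bounded sets, \eqref{popov} gives
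\[
I_T\le\int_0^T\big(F(X)-F(Z)\big)dt\le C\|X-Z\|_{L^1(0,T)}\le Q
\]
for suitable constants $C$ and $Q$.
\end{IEEEproof}

\smallskip
For the lower bound we need two periodic functions from \cite{SPU} and one constant:
\begin{gather}
\Phi:=\sqrt{(1-\vp'/\alpha_1)(1-\vp'/\alpha_2)},\quad P:=\sqrt{\ve+\tau\Phi^2},\nonumber\\
c:=2\sqrt\delta\int_0^\Delta P|\vp|\,d\sigma-\vt\Big|\int_0^\Delta\vp\,d\sigma\Big| .\label{c}
\end{gather}
The next lemma uses neither \eqref{sys} nor \eqref{fdi}.

\smallskip
{\bf Lemma 2.} {\it If $\sigma\in C^1[0,T]$ satisfies \eqref{hit}, then $I_T\ge kc$.}

\begin{IEEEproof}
Take the sign as in \eqref{hit}. Since $\dot u=\vp'(\sigma)\dot\sigma$,
\[
F(u,\dot u,\dot\sigma)=\vt\vp\dot\sigma+P^2\dot\sigma^2+\delta\vp^2
\ge\big(\vt\vp\pm2\sqrt\delta P|\vp|\big)\dot\sigma .
\]
The bracket is a $\Delta$-periodic function of $\sigma$, so integration gives $I_T\ge k\int_0^\Delta(2\sqrt\delta P|\vp|\pm\vt\vp)\,d\sigma\ge kc$.
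\end{IEEEproof}

\smallskip
Thus $kc>Q$ implies \eqref{goal}. It remains to recognize this inequality in the algebraic conditions of \cite{SPU}. For $x\ge0$ and $j=1,2$, these are written in terms of
\begin{gather*}
N_j(x):=\int_0^\Delta\vp\,d\sigma+\frac{(-1)^jx}{\vt k},\qquad
r_j(x):=\frac{N_j(x)}{\int_0^\Delta|\vp|\,d\sigma},\\
r_{0j}(x):=\frac{N_j(x)}{\int_0^\Delta\Phi|\vp|\,d\sigma},\qquad
r_{1j}(x):=\frac{N_j(x)}{\int_0^\Delta P|\vp|\,d\sigma}
\end{gather*}
and, for a parameter $a\in[0,1]$, the matrices
\[
T_j(x):=\begin{pmatrix}\ve&b_j&0\\ b_j&\delta&d_j\\ 0&d_j&\tau\end{pmatrix},\quad
\begin{aligned}b_j&:=a\vt r_j(x)/2,\\ d_j&:=(1-a)\vt r_{0j}(x)/2 .\end{aligned}
\]
The denominators are positive, because $\Phi=1$ at a maximum point of $|\vp|$.

\smallskip
{\bf Theorem 1.} {\it Let \eqref{fdi} hold, and let $Q$ be any constant for which a solution $\sigma$ of \eqref{sys} satisfies \eqref{Q}. If
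\begin{equation}\label{alg}
4\delta>\vt^2r_{1j}(Q)^2\qquad(j=1,2),
\end{equation}
then $\sigma$ satisfies \eqref{goal}.}

\begin{IEEEproof}
We have $Q\ge I_0=0$, so
\[
\max_j\vt|N_j(Q)|=\vt\Big|\int_0^\Delta\vp\,d\sigma\Big|+\frac Qk .
\]
Therefore \eqref{alg} says exactly that $kc>Q$. By Lemma~2 and \eqref{Q}, no $T$ satisfies \eqref{hit}.
\end{IEEEproof}

\smallskip
{\bf Theorem 2.} {\it Theorem~1 remains true if \eqref{alg} is replaced by the condition that $T_1(Q)$ and $T_2(Q)$ are positive definite for some $a\in[0,1]$.}

\begin{IEEEproof}
It suffices to show that, for every $x\ge0$,
\begin{equation}\label{imp}
T_1(x),\,T_2(x)\ \text{positive definite}\ \Longrightarrow\ kc>x .
\end{equation}
The inequality $\det T_j(x)>0$ reads $b_j^2/\ve+d_j^2/\tau<\delta$. By the Cauchy--Schwarz inequality, $|b_j+d_j\Phi|<\sqrt\delta P$. Hence
\[
\vt|N_j(x)|=2\Big|\int_0^\Delta(b_j+d_j\Phi)|\vp|\,d\sigma\Big|<2\sqrt\delta\int_0^\Delta P|\vp|\,d\sigma
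\]
for $j=1,2$, which is $kc>x$.
\end{IEEEproof}

\smallskip
This completes the proof of the criterion. We turn to its explicit form, which involves the constants
\begin{align*}
q&:=m\big(\vt+2(\ve+\tau)\ell\big)\frac Mr+(\ve+\tau)\frac{M^2}{2r},\\
q_0&:=q+m\big(\vt+2(\ve+\tau)\ell\big)|\rho|mh+(\ve+\tau)\rho^2m^2h .
\end{align*}
They are the constants of \cite{SPU,SPUlong}, with $\rho$ and $\sup\vp$ read as $|\rho|$ and $\max|\vp|$. The formula for $q_0$ in \cite{SPU} has an unmatched parenthesis, and we follow \cite{SPUlong}.

\smallskip
{\bf Theorem 3.} {\it Let \eqref{fdi} hold and $\alpha_1=-\alpha_2$. Suppose that $kc>q_0$, as is the case when $T_1(q_0)$ and $T_2(q_0)$ are positive definite. Then every solution of \eqref{sys} with $\vp(\sigma(0))=0$ satisfies \eqref{goal}. If $|f(t)|\le Me^{-rt}$ for all $t\ge0$, in particular if $\rho h=0$ or $\vp(\sigma^0)\equiv0$, then $q_0$ may be replaced by $q$.}

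\begin{IEEEproof}
Suppose that \eqref{hit} holds. As observed in \cite{SPUlong}, periodicity gives $u(0)=u(T)=0$. So \eqref{popov} applies to $w=u$, with no cutoff. Put $y:=Lu$. Since $\alpha_1^{-1}+\alpha_2^{-1}=0$,
\begin{multline}\label{diff}
F(u,\dot u,y+f)-F(u,\dot u,y)=\vt u(\alpha+g)\\
+(\ve+\tau)\big(2(y+g)\alpha+\alpha^2+2yg+g^2\big).
\end{multline}
On $[0,T]$ we have $|u|\le m$, $|y|\le m\ell$ and $|y+g|\le m\ell$. Also $|g|\le|\rho|m$, and $g$ vanishes for $t\ge h$. Integrating \eqref{diff} and using \eqref{decay} and \eqref{popov}, we get
\begin{equation}\label{expl}
\int_0^T F(u,\dot u,Lu+f)\,dt\le q_0 .
\end{equation}
The left-hand side is $I_T$, so Lemma~2 gives $kc\le q_0$, a contradiction. If $|f(t)|\le Me^{-rt}$, the same computation with $(f,0)$ in place of $(\alpha,g)$ gives the bound $q$.
\end{IEEEproof}

\smallskip
The restrictions on the slopes and on the initial phase can be removed at the price of a larger constant. Let
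\[
q_1:=q_0+\frac{\tau|\alpha_1+\alpha_2|}{\min\{|\alpha_1|,\alpha_2\}}\,(M+m\ell)\Big(\frac Mr+|\rho|mh\Big).
\]

{\bf Corollary.} {\it Let \eqref{fdi} hold and $kc>q_1$. Then every solution of \eqref{sys} with $\vp(\sigma(0))=0$ satisfies \eqref{goal}. If $kc>q_1$ still holds when $M$ is replaced throughout by $M':=M\max\{1,m/r\}$, then every solution satisfies \eqref{goal} with $k+1$ in place of $k$.}

\begin{IEEEproof}
For general slopes, \eqref{diff} acquires the term $-\tau(\alpha_1^{-1}+\alpha_2^{-1})\dot uf$. Its integral is at most $q_1-q_0$, because $|\dot u|\le\max\{|\alpha_1|,\alpha_2\}(M+m\ell)$. This proves the first claim.

An arbitrary solution satisfies $|\sigma(t)-\sigma(0)|<\Delta$ up to and including the first time $t_0\ge0$ at which it meets a root of $\vp$, and for all $t\ge0$ if there is no such time. The shift $\sigma(t_0+\cdot)$ solves \eqref{sys} with $\alpha(t)$ replaced by
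\[
\alpha(t_0+t)-\int_0^{t_0}\gamma(t_0+t-s)\vp(\sigma(s))\,ds .
\]
The modulus of this function is at most
\[
Me^{-rt}\Big(e^{-rt_0}+\frac mr(1-e^{-rt_0})\Big)\le M'e^{-rt}.
\]
Now apply the first claim to the shifted solution.
\end{IEEEproof}

\section{Example}

Theorem~3 of \cite{SPU} uses the constant $q$ for every history. The following delayed loop shows that this is not possible. Let $\vp(\sigma)=m\sin\sigma$, $\Delta=2\pi$, $h=5\pi$, $\alpha\equiv0$, $\rho=2/m$ and
\[
m\gamma(t)=\begin{cases}5e^{-5t},&t<h,\\ 5e^{-5t}+10e^{-5(t-h)},&t\ge h .\end{cases}
\]
Then $\alpha_2=-\alpha_1=m$, and we may take $r=5$, $M=(5+10e^{5h})/m$. Since $\rho>0$ and $\sup\vp=m$, our $q$ is literally that of \cite{SPU}. The transfer function satisfies
\[
mK(p)-1=-\frac{p\,(1+2e^{-hp})}{p+5},
\]
so $|mK(i\omega)-1|\le3|\omega|/5$. With $\ve=\tau=1$, $\vt=4/m$ and $\delta=2/m^2$, we obtain
\[
m^2\Pi(\omega)=\omega^2-2|mK(i\omega)-1|^2\ge0 .
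\]
For $k=1$ and $a=1$, the entries of $T_j(q)$ are $b_j=(-1)^jq/(8m)$ and $d_j=0$. Both matrices are therefore positive definite when $q^2<128$. This holds for large $m$, because $q=O(1/m)$. The statement in \cite{SPU} would then give $|\sigma(t)|<2\pi$ for all $t\ge0$ whenever $\sigma(0)=0$, and its variant with $k+1$ would give $|\sigma(t)|<4\pi$.

However, take $\sigma^0(t)=\min\{-t,\pi/2\}$. For $0\le t\le4\pi$, the delayed term in \eqref{sys} equals $2$ and the integral term has modulus at most $1$. Hence $\dot\sigma\ge1$ on this interval, and $\sigma(4\pi)\ge4\pi$.

\section{Extension: singularly perturbed equations}

Now add a second derivative with a parameter $\mu>0$:
\begin{multline}\label{sing}
\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\vp(\sigma(t-h))\\
-\int_0^t\gamma(t-s)\vp(\sigma(s))\,ds .
\end{multline}
The initial data now include the frequency error $\dot\sigma(0)$. Write $c(\ve')$ for the constant \eqref{c} with $\ve'>0$ in place of $\ve$. It is continuous in $\ve'$.

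\smallskip
{\bf Theorem 4.} {\it Let \eqref{fdi} hold and $\alpha_1=-\alpha_2$. A solution of \eqref{sing} with $\vp(\sigma(0))=0$ satisfies \eqref{goal} whenever $\mu\vt\alpha_2<\ve$ and
\begin{equation}\label{mu}
k\,c(\ve-\mu\vt\alpha_2)>q_0+\mu(\ve+\tau)\dot\sigma(0)^2 .
\end{equation}
In particular, let $T_1(q_0)$ and $T_2(q_0)$ be positive definite. Then for each $V\ge0$ there is $\mu_0>0$ such that \eqref{goal} holds for all $\mu\in(0,\mu_0)$ and all solutions with $\vp(\sigma(0))=0$ and $|\dot\sigma(0)|\le V$.}

\begin{IEEEproof}
Suppose that \eqref{hit} holds, so that $u(0)=u(T)=0$. The derivation of \eqref{expl} did not use the differential equation, so \eqref{expl} remains valid. By \eqref{rhs}, now $Lu+f=\dot\sigma+\mu\ddot\sigma$. Thus
\[
q_0\ge I_T+\int_0^T\big(\mu\vt u\ddot\sigma+(\ve+\tau)(2\mu\dot\sigma\ddot\sigma+\mu^2\ddot\sigma^2)\big)dt .
\]
We have $\int_0^T2\dot\sigma\ddot\sigma\,dt\ge-\dot\sigma(0)^2$, and integration by parts gives $\int_0^Tu\ddot\sigma\,dt=-\int_0^T\vp'(\sigma)\dot\sigma^2dt$. Consequently
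\[
q_0+\mu(\ve+\tau)\dot\sigma(0)^2\ge I_T-\mu\vt\alpha_2\int_0^T\dot\sigma^2dt .
\]
The right-hand side is Popov's functional with $\ve-\mu\vt\alpha_2$ in place of $\ve$. By Lemma~2 it is at least $k\,c(\ve-\mu\vt\alpha_2)$, which contradicts \eqref{mu}.

If the matrices are positive definite, then $kc(\ve)>q_0$ by \eqref{imp}. By continuity, \eqref{mu} holds for all small $\mu$, uniformly in $|\dot\sigma(0)|\le V$.
\end{IEEEproof}

\smallskip
The dependence of $\mu_0$ on $V$ is not mentioned in the statement in \cite{SPU}, although the proof in \cite{SPUlong} also depends on $\dot\sigma(0)$. It cannot be avoided. The right-hand side of \eqref{sing} has modulus at most $M+m\ell$, so
\[
\big|\sigma(1)-\sigma(0)-\mu(1-e^{-1/\mu})\dot\sigma(0)\big|\le M+m\ell .
\]
For fixed $\mu$, a large $\dot\sigma(0)$ therefore produces arbitrarily many slipped cycles.

\section{Conclusion}

The frequency-algebraic criterion for \eqref{sys} comes down to the inequalities $kc\le I_T\le Q$ at any time $T$ when the phase has moved by $k$ periods. The upper bound follows from the Plancherel identity and a cutoff, and the lower bound from completing a square. For symmetric slopes and an initial phase at a root of $\vp$, the cutoff is unnecessary and $Q$ can be replaced by the explicit constant $q_0$. In that setting, a small singular perturbation only lowers $\ve$ by $\mu\vt\alpha_2$ in the lower bound and adds $\mu(\ve+\tau)\dot\sigma(0)^2$ to the upper one.

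\end{document}
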